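\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Xm}{\mathcal{X}_{\mathrm m}}
\newcommand{\Ym}{\mathcal{Y}_{\mathrm m}}
\newcommand{\dY}{\mathrm{d}_{\mathcal Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nA}[1]{\lVert#1\rVert_A}

\title{Implicit RPI sets whose size does not depend on the spectral radius}
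\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a stable discrete-time linear system with $n$ states, we construct an implicit robust positive invariant (RPI) set that approximates the minimal RPI set with relative error $\eps$. One parametrization serves all compact convex disturbance sets containing the origin. For a polytopic disturbance set, it consists of one linear matrix inequality per facet, of dimension at most $(c\,n\log(2n/\eps))^{15(k+1)}\eps^{-(k+1)/2}$, where $c$ is an absolute constant and $k\le n/2$ counts the distinct eigenvalue arguments in $(0,\pi)$. This strengthens a theorem of Mulagaleti, Bemporad and Zanon, whose sets need a prior bound on the disturbances and grow without limit as the spectral radius tends to one. For $n\ge k+2$, we show that the exponent $(k+1)/2$ is optimal in the worst case among convex descriptions in which the disturbance set enters through membership constraints. Finally, for an output constraint polytope with known facets and vertices and with the origin in its interior, we compute a safe disturbance set whose output coverage is within a prescribed tolerance of the global optimum. This takes one linear program, whose size is also bounded independently of the spectral radius.
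\end{abstract}

\section{Introduction}
The states that a stable linear system can reach under persistent bounded disturbances are described by its minimal robust positive invariant (mRPI) set~\cite{KG}. This set is an infinite Minkowski sum, so robust control schemes replace it by a finitely described outer approximation that is itself robust positive invariant (RPI)~\cite{R05,R06,Trodden}. In decentralized and reduced-order control, the disturbance set is moreover a design variable~\cite{MBZ,MBZ0}. The form of the approximation must then be fixed before the disturbance set is known.

Mulagaleti, Bemporad and Zanon~\cite[Theorem 1]{MBZ} proved that this can be done. Given a bound $\gamma$ on the disturbances and a tolerance $\mu$, they find a horizon $s$ such that an inflated $s$-term Minkowski sum is RPI and $\mu$-close to the mRPI set for every disturbance set within the bound. They point out that $s$ increases with $\gamma$ and becomes large when the spectral radius $\rho(A)$ is near one. In terms of the corresponding relative error $\eps$, their conditions force
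$s\ge 2\log(1/\eps)/\log(1/\rho(A))$; see Remark~\ref{rem:compare}. The disturbance set is then obtained from a bilinear program, which is solved to local optimality.

In this paper, we replace the last $s$ disturbances, which are the variables of a truncated sum, by moments of the whole disturbance history. For stable systems with $n$ states, and compact convex disturbance sets containing the origin, we obtain the following results.
\begin{itemize}
\item[(a)] There is an implicit set that is exactly RPI, has relative error $\eps$ for all disturbance sets at once, and has size $\eps^{-(k+1)/2}$ up to a factor $(c\,n\log(2n/\eps))^{15(k+1)}$ (Theorem~\ref{thm:main}). Here $k$ is the number of distinct eigenvalue arguments in $(0,\pi)$. Neither $\gamma$, nor $\rho(A)$, nor a condition number appears. For a real spectrum, the size is polynomial in $n$ and $1/\eps$.
\item[(b)] If $n\ge k+2$, the exponent $(k+1)/2$ cannot be lowered within a class of descriptions that contains both ours and that of~\cite{MBZ} (Theorem~\ref{thm:lower}).
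\item[(c)] Under the assumptions of~\cite{MBZ} on the output constraints, the design problem can be solved to any positive tolerance, globally over all disturbance sets, by one linear program (LP) whose size is bounded independently of $\rho(A)$ (Theorem~\ref{thm:LP}).
\end{itemize}
These are bounds on the size of descriptions. We have not optimized the constants, and we make no claim about running times in practice.

Several other lines of work are related. Sun, Xue and Zhao~\cite{Sun} give an explicit truncation horizon, which also diverges as $\rho(A)\to1$. Invariant ellipsoids~\cite{ANP} have a fixed size, but their accuracy cannot be prescribed. They are refined by polynomial lifting in~\cite{Abd}, and convergent semidefinite approximations of reachable sets are developed in~\cite{Magron}. To our knowledge, these works give no error bound that is uniform over the dynamics and the disturbance set. Concerning design, an LP is available when the disturbance set is a convex hull of zonotopes with fixed orientations~\cite[Chapter 5]{Thesis}. Houska, M\"uller and Villanueva~\cite{Houska} treat convex optimization over sets through polytopic templates that approximate every convex body. Our LP instead takes its facet normals from the problem data. Our constraints on moments follow the Markov moment problem~\cite{KN}, and sums of squares have been used for time-domain constraints on linear systems in~\cite{Aan}. Our contribution is the choice of the moments, together with the upper and lower bounds on their number.

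Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:RPI} constructs the RPI sets and proves the two size bounds. Section~\ref{sec:LP} derives the LP, and Section~\ref{sec:ex} discusses two analytical examples.

\section{Preliminaries}\label{sec:prelim}
We write $\oplus$ for Minkowski addition, $\Delta\mathcal X:=\mathcal X\oplus(-\mathcal X)$ for the difference body, $h_{\mathcal X}(p):=\sup_{x\in\mathcal X}p^\top x$ for the support function, and $\mathcal B_p$ for the unit $p$-norm ball. Row $i$ of a matrix $G$ is $G_i$. The distance from $\phi\in\R$ to $2\pi\mathbb Z$ is $|\phi|_\circ$. For a power series $f$, the sum of the moduli of its coefficients is $\|f\|_1$; this norm is submultiplicative. Logarithms are natural.

Sequences are indexed by $\mathbb N=\{0,1,\dots\}$ and multiplied pointwise, and $(Su)(t):=u(t+1)$. A \emph{mode space} is a finite-dimensional space $\U$ of real, absolutely summable sequences with $S\U\subseteq\U$. For two spaces of sequences, $\U\U'$ is the span of all products $uu'$ with $u\in\U$ and $u'\in\U'$. We have $\dim\U\le\dim\U\U$, because $\U$ has a basis with $u_i(t_j)=\delta_{ij}$ at suitable times $t_j$, and the squares of its elements are independent.

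The following facts are classical.
\begin{proposition}\label{prop:facts}
(a) (Auerbach~\cite{LT}) A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

(b) (Hardy~\cite{Duren}) A Blaschke product $b$ of degree $j$ satisfies $\|b\|_1\le1+\pi j$. This is Hardy's inequality $\sum_i|f_i|/(i+1)\le\pi\|f\|_{H^1}$ for $f=b'$, whose modulus has mean $j$ on the unit circle.

(c) (Carath\'eodory~\cite{Rock}) A finite sum of vectors in $\R^M$ is a nonnegative combination of at most $M$ of them.

(d) (Helly~\cite{Rock}) If a family of compact convex sets in $\R^M$ has empty intersection, then so does a subfamily of at most $M+1$ sets.
\end{proposition}

\section{Problem Definition}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),
\end{equation}
with $x\in\R^n$, $w\in\R^{n_w}$ and $y\in\R^{n_y}$. The following assumption is in force throughout.
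\begin{assumption}\label{ass:stable}
$\rho(A)<1$.
\end{assumption}
A \emph{disturbance set} is a compact convex set $\W\subset\R^{n_w}$ containing the origin. A set $\mathcal X$ is RPI if $A\mathcal X\oplus B\W\subseteq\mathcal X$. The mRPI set and the corresponding output set are
\[
\Xm(\W):=\bigoplus_{t\ge0}A^tB\W,\qquad \Ym(\W):=C\Xm(\W)\oplus D\W .
\]
Given output constraints $\Y=\{y:Gy\le g\}$ with $m_\Y$ rows and a matrix $H$ with $n_B$ rows, the design problem of~\cite{MBZ} is
\begin{equation}\label{eq:design}
\mathrm d^*:=\inf\{\dY(\Ym(\W)):\ \W\text{ is a disturbance set},\ \Ym(\W)\subseteq\Y\},
\end{equation}
where $\dY(\mathcal S):=\inf\{\|\xi\|_1:\Y\subseteq\mathcal S\oplus\mathbb B(\xi)\}$ and $\mathbb B(\xi):=\{y:Hy\le\xi\}$.

We recall the result that we strengthen. Let $M^{[s]}:=\max_i\sum_{t<s}\|(A^t)_i\|_1$ and $\hat M:=\lim_s M^{[s]}$. By~\cite[Theorem 1]{MBZ}, if $g>0$, then for all $\gamma,\mu>0$ there are $s\geq1$, $\alpha\in[0,1)$ and $\lambda\in[0,1]$ with
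\begin{equation}\label{eq:old}
(\gamma+\lambda)\|A^s\|_\infty\le\alpha\lambda,\qquad(\alpha\gamma+\lambda)M^{[s]}\le(1-\alpha)\mu,
\end{equation}
and with a third inequality that keeps $\W=\{0\}$ feasible. Whenever $B\W\subseteq\gamma\mathcal B_\infty$, the set
\begin{equation}\label{eq:oldset}
(1-\alpha)^{-1}\bigoplus_{t<s}A^t(B\W\oplus\lambda\mathcal B_\infty)
\end{equation}
is then RPI and contained in $\Xm(\W)\oplus\mu\mathcal B_\infty$. We ask for the following stronger property.

\begin{definition}
A map $\W\mapsto\RR(\W)$ is \emph{$\eps$-tight} if, for every disturbance set $\W$, the set $\RR(\W)$ is RPI and
\begin{equation}\label{eq:tight}
\Xm(\W)\subseteq\RR(\W)\subseteq\Xm(\W)\oplus\eps\,\Delta\Xm(\W).
\end{equation}
\end{definition}
Thus the error in each direction is at most $\eps$ times the width of the mRPI set in that direction.

\begin{remark}\label{rem:compare}
If $B\W\subseteq\gamma\mathcal B_\infty$, then $\Delta\Xm(\W)\subseteq2\gamma\hat M\mathcal B_\infty$. Also, \eqref{eq:tight} gives $\RR(\{0\})=\{0\}$. An $\eps$-tight map with $\eps=\mu/(2\gamma\hat M)$ therefore has all the guarantees of~\eqref{eq:oldset}. Conversely, \eqref{eq:old} gives $\|A^s\|_\infty\le\alpha$, hence $\hat M\le M^{[s]}/(1-\alpha)$ and $\alpha\gamma+\lambda\le2\gamma\eps$ for the same $\eps$. The inequality of arithmetic and geometric means yields $\gamma\rho(A)^s\le\alpha\lambda\le\gamma\eps^2$. For $\rho(A)>0$, every choice of parameters in~\cite{MBZ} thus satisfies
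\begin{equation}\label{eq:oldbound}
s\ge\frac{2\log(1/\eps)}{\log(1/\rho(A))}.
\end{equation}
All our statements of independence from $\rho(A)$ refer to a fixed relative error $\eps$. Theorem~\ref{thm:LP} shows that this is the error that matters in Problem~\eqref{eq:design}. \hfill$\square$
\end{remark}

\section{Implicit RPI set parametrization}\label{sec:RPI}
Let $\lambda_1,\dots,\lambda_d$, with $d\le n$, be the roots of the minimal polynomial of $A$, repeated according to multiplicity. Let $\V:=\operatorname{span}\{A^t:t\ge0\}$, and let $\E$ be the mode space spanned by the entries of $t\mapsto A^t$. Both spaces have dimension $d$.

Our parameter is a finite family $\UU$ of mode spaces. We set
\[
\F:=\sum_{\U\in\UU}\U\U,\qquad \nu:=\sum_{\U\in\UU}\dim\U\U,
\]
call $\nu$ the \emph{order} of $\UU$, and require $\E\subseteq\F$. Let $\Z(\W)$ be the set of linear maps $L:\F\to\R^{n_w}$ such that
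\begin{equation}\label{eq:moment}
L(u^2)\in\|u\|_2^2\,\W\qquad\forall\,u\in\U,\ \forall\,\U\in\UU .
\end{equation}
For a matrix sequence $X(t)=\sum_if_i(t)N_i$ with $f_i\in\F$ and $N_i\in\V$, put $\langle X,L\rangle:=\sum_iN_iBL(f_i)$. By bilinearity, this does not depend on the representation of $X$. Writing $A^\bullet$ for $t\mapsto A^t$, we define
\begin{equation}\label{eq:R}
\RR_\UU(\W):=\{\langle A^\bullet,L\rangle:L\in\Z(\W)\}.
\end{equation}
This set is convex, and it is compact because the squares span $\F$. It is described by at most $n_w\nu$ scalar variables, so $\nu$ plays the role of $s$ in~\eqref{eq:oldset}. If $\W=\{w:Ew\le q\}$ and $(\psi_a)$ is an orthonormal basis of $\U$, then~\eqref{eq:moment} reads
\begin{equation}\label{eq:LMI}
\big[E_iL(\psi_a\psi_b)\big]_{a,b}\preceq q_iI .
\end{equation}
Each facet of $\W$ thus contributes one block-diagonal linear matrix inequality (LMI) of dimension at most $\nu$, which is jointly linear in $(L,q)$.

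\begin{lemma}\label{lem:RPI}
For every disturbance set $\W$, the set $\RR_\UU(\W)$ is RPI and contains $\Xm(\W)$.
\end{lemma}
\begin{proof}
Given $L\in\Z(\W)$ and $w\in\W$, define $L^+(f):=f(0)w+L(Sf)$. Since $\W$ is convex and each $\U$ is shift-invariant,
\[
L^+(u^2)\in u(0)^2\W\oplus\|Su\|_2^2\W=\|u\|_2^2\W .
\]
Hence $L^+\in\Z(\W)$. Moreover $\langle A^\bullet,L^+\rangle=Bw+\langle A^{\bullet+1},L\rangle=Bw+A\langle A^\bullet,L\rangle$, which proves invariance. For any sequence $w_t\in\W$, the map $L(f):=\sum_tf(t)w_t$ lies in $\Z(\W)$ and gives $\langle A^\bullet,L\rangle=\sum_tA^tBw_t$.
\end{proof}

\subsection{Preselecting the mode spaces}
It remains to obtain the right inclusion in~\eqref{eq:tight}. We reduce it to a condition that involves neither $B$ nor $\W$. Equip $\V$ with the norm
\[
\nA N:=\inf\Big\{\sup_t|c_t|:\ N=\sum_{t\ge0}c_tA^t,\ c_t\in\R\Big\}.
\]
\emph{Coordinates} on $\V$ always refer to a fixed basis as in Proposition~\ref{prop:facts}(a). The dual norm of a functional $N^*$ is $\sum_t|N^*(A^t)|$, so every coordinate of $A^\bullet$ has $1$-norm one. Since also $\nA{AN}\le\nA N$, we get
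\begin{equation}\label{eq:mass}
\sum_{t\ge0}\nA{A^t}\le d,\qquad \nA{A^t}\le\frac d{t+1}.
\end{equation}
A \emph{sum of squares} is a finite sum of sequences $u^2$, each $u$ lying in some $\U\in\UU$. For a sequence $X$ with values in $\V$, let
\[
[X]:=\inf\Big\{\sum_i\|a_i\|_2\|b_i\|_2\nA{N_i}:\ X=\sum_ia_ib_iN_i\Big\},
\]
where the sums are finite, $N_i\in\V$, and each pair $a_i,b_i$ lies in a common $\U\in\UU$. This quantity is subadditive, and $[\beta N]\le\|\beta\|_1\nA N$ for a sum of squares $\beta$.

\begin{definition}
The family $\UU$ is \emph{$\eps$-accurate} if there are a finite set $J\subset\mathbb N$ and sums of squares $\beta_\tau$, $\tau\in J$, such that
\begin{equation}\label{eq:acc}
A^t=\sum_{\tau\in J}\beta_\tau(t)A^\tau+X(t)\quad\forall\,t\ge0,\qquad\|\beta_\tau\|_1\le1,\qquad[X]\le\eps .
\end{equation}
\end{definition}
Note that~\eqref{eq:acc} implies $\E\subseteq\F$.

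\begin{lemma}\label{lem:acc}
If $\UU$ is $\eps$-accurate, then $\RR_\UU$ is $\eps$-tight for every $B$.
\end{lemma}
\begin{proof}
Splitting the coefficients $c_t$ into positive and negative parts and using $0\in\W$, we find $\pm NB\W\subseteq\nA N\Delta\Xm(\W)$ for $N\in\V$. Let $L\in\Z(\W)$, and let $a,b\in\U$ be nonzero. Rescale them so that $\|a\|_2=\|b\|_2$ without changing $ab$. From $4ab=(a+b)^2-(a-b)^2$, \eqref{eq:moment} and the parallelogram law,
\[
NBL(ab)\in\|a\|_2\|b\|_2\nA N\,\Delta\Xm(\W).
\]
Summing and taking the infimum, we obtain for the sequence $X$ in~\eqref{eq:acc}
\begin{equation}\label{eq:res}
\langle X,L\rangle\in\eps\,\Delta\Xm(\W).
\end{equation}
Finally, $L(\beta_\tau)\in\|\beta_\tau\|_1\W\subseteq\W$, so $\langle A^\bullet,L\rangle-\langle X,L\rangle=\sum_{\tau\in J}A^\tau BL(\beta_\tau)\in\Xm(\W)$. Lemma~\ref{lem:RPI} gives the rest.
\end{proof}

We need two estimates. The first disposes of very small remainders. It uses the even--odd factorization behind the Hankel bound on the peak gain~\cite{BD}. For a mode space $\E'$ of dimension $m$, let
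\[
(\E')^\sharp:=\{u:\ t\mapsto u(2t)\text{ and }t\mapsto u(2t+1)\text{ belong to }\E'\}.
\]
This is a mode space, and $\dim(\E')^\sharp(\E')^\sharp\le m(m+1)$.

\begin{lemma}\label{lem:hankel}
If $(\E')^\sharp\in\UU$ and the coordinates of $X$ lie in $\E'$, then $[X]\le2md\sum_t\nA{X(t)}$.
\end{lemma}
\begin{proof}
Let $f$ be a coordinate of $X$, so that $\|f\|_1\le\sum_t\nA{X(t)}$. The Hankel matrix $[f(i+j)]_{i,j\ge0}$ is a symmetric operator on square-summable sequences. Its norm is at most $\|f\|_1$, and its columns $S^jf$ lie in $\E'$. By the spectral theorem, $f(i+j)=\sum_r\sigma_r\psi_r(i)\psi_r(j)$ with at most $m$ terms, $|\sigma_r|\le\|f\|_1$, and orthonormal $\psi_r\in\E'$. Hence
\[
f(t)=\sum_r\sigma_r\,\psi_r(\lfloor t/2\rfloor)\,\psi_r(\lceil t/2\rceil).
\]
Both factors lie in $(\E')^\sharp$ and have $2$-norm at most $\sqrt2$. Summing over the $d$ coordinates completes the proof.
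\end{proof}

The second estimate controls the powers of $A$ through the eigenvalues alone, with no assumption on their separation or multiplicity. The use of Blaschke products and Hardy's inequality for this purpose is known in matrix analysis~\cite{Nik}.

\begin{lemma}\label{lem:spec}
Let $h\in\mathbb N$ and $\eta\in[0,1/d]$. Divide the roots $\lambda_j$ into fast and slow ones in any way such that fast roots satisfy $|\lambda_j|^h\le\eta$ and slow roots are nonzero. Then, for all integers $t\ge dh$ and $s\ge1$, and all $N\in\V$,
\begin{align}
\nA{A^t}&\le2d\eta\,\nA{A^{t-dh}}+20d\sum_{\rm slow}(1-|\lambda_j|),\label{eq:specA}\\
\nA{(I-A^s)A^{dh}N}&\le\Big(4d\eta+40d\sum_{\rm slow}|1-\lambda_j^s|\Big)\nA N.\label{eq:specB}
\end{align}
\end{lemma}
\begin{proof}
Number the slow roots $1,\dots,m$, put $\mu_j:=\lambda_j^s$, and define
\[
q(z):=z^{hm}\prod_{\rm fast}(z^h-\lambda_j^h),\qquad r(z):=z^{dh}-q(z),\qquad b_j(z):=\frac{|\mu_j|}{\mu_j}\,\frac{\mu_j-z}{1-\bar\mu_jz},\qquad b:=b_1\cdots b_m .
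\]
Then $\|q\|_1\le(1+\eta)^d\le e$ and $\|r\|_1\le(1+\eta)^d-1\le2d\eta$. The function $q(z)b(z^s)$ is holomorphic near the closed unit disc and divisible by the minimal polynomial of $A$. Therefore
\begin{equation}\label{eq:ident}
A^{dh}=r(A)+q(A)\big(I-b(A^s)\big).
\end{equation}
We have
\[
1-b=\sum_{j=1}^mb_1\cdots b_{j-1}(1-b_j),\qquad 1-b_j(z)=(1-|\mu_j|)\frac{1+(|\mu_j|/\mu_j)z}{1-\bar\mu_jz},
\]
and $\|b_1\cdots b_{j-1}\|_1\le\pi d$ by Proposition~\ref{prop:facts}(b). Each coefficient of $1-b_j$ has modulus at most $2(1-|\mu_j|)$. Hence each coefficient of $q(1-b)$ has modulus at most $2e\pi d\sum_j(1-|\mu_j|)$. Multiplying~\eqref{eq:ident} with $s=1$ by $A^{t-dh}$, and taking real parts of all coefficients, gives~\eqref{eq:specA}.

Next, $\|(1-z)/(1-\bar\mu_jz)\|_1=1+|1-\mu_j|/(1-|\mu_j|)$, so $\|(1-z)(1-b_j)\|_1\le4|1-\mu_j|$. It follows that
\[
\|q(z)(1-z^s)(1-b(z^s))\|_1\le4e\pi d\sum_j|1-\mu_j| ,\qquad \|(1-z^s)r(z)\|_1\le4d\eta .
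\]
Multiplying~\eqref{eq:ident} by $(I-A^s)N$ and again taking real parts gives~\eqref{eq:specB}.
\end{proof}

\subsection{Computing the mode spaces}
Let $\theta_1,\dots,\theta_k$ be the distinct arguments in $(0,\pi)$ of the eigenvalues of $A$, so that $k\le n/2$. The construction rests on two observations. First, almost all of the sum in~\eqref{eq:mass} is carried by a few dyadic time scales. Second, on each scale we can average $A^t$ over time shifts that nearly preserve all phases $t\theta_j$. The average is symmetric, so a resolution $\delta$ in time and in the $k$ phases produces an error of order $\delta^2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Suppose that Assumption~\ref{ass:stable} holds, and let $\eps\in(0,1)$. Then there is an $\eps$-accurate family $\UU$, determined by $n$, $\eps$ and the minimal polynomial of $A$, of order
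\begin{equation}\label{eq:main}
\nu\le\Big(c_0\,n\log\frac{2n}\eps\Big)^{15(k+1)}\eps^{-(k+1)/2}.
\end{equation}
Consequently, for every $B$ and every disturbance set $\W$, the set $\RR_\UU(\W)$ is RPI and satisfies~\eqref{eq:tight}.
\end{theorem}

\begin{proof}
Let $\ell:=\lceil c_1n\log(2n/\eps)\rceil$, where $c_1$ is a large absolute constant. Let $K$ be the smallest odd integer with $K\ge\ell^8\eps^{-1/2}$, and put
\[
\delta:=9/K,\qquad\vartheta:=\delta^2+e^{-\ell/2}.
\]
Below, $c$ denotes absolute constants that do not depend on $c_1$. Increasing $c_1$ makes $\ell$ larger than any given absolute constant and ensures
\begin{equation}\label{eq:par}
d,\ k+1\le n\le\ell,\qquad 32d\ell\delta\le1,\qquad(7K\ell)^{k+1}\le e^\ell .
\end{equation}
The last inequality holds because $\log(7K\ell)\le\log14+9\log n+9\log(\ell/n)+\frac12\log(1/\eps)\le\ell/n$.

\emph{Step 1: Windows.} Let $\Theta(x):=(1-e^{-x})^{2\ell}$ for $x\ge0$ and $\Theta(x):=0$ for $x<0$. Put $\chi(x):=\Theta(2x)-\Theta(x)$. Differentiation gives $|\Theta''|\le4\ell^2$. Thus $\chi\in C^2(\R)$, $|\chi''|\le20\ell^2$, and for $x\ge0$,
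\begin{equation}\label{eq:chi}
\chi(x)=\sum_{j=1}^{2\ell}\binom{2\ell}j\Big(e^{-jx/2}(1-e^{-x})^\ell\Big)^2,\qquad\chi(x)\le\min\{(2x)^{2\ell},\,2\ell e^{-x}\}.
\end{equation}
A \emph{scale} is a number $T=2^i$ with $i\in\mathbb Z$. When $T$ and $t$ are given, we write $x:=(t+1)/T$ and $\chi_T(t):=\chi(x)$. By telescoping and by comparison with an integral,
\begin{equation}\label{eq:sums}
\sum_T\chi_T(t)=1\quad\forall\,t\ge0,\qquad\sum_{t\ge0}e^{-x/2}\le2T\quad\forall\,T.
\end{equation}

\emph{Step 2: Few scales matter.} Let $\omega_j:=1/(1-|\lambda_j|)\ge1$. Let $\mathcal I$ be the set of scales in $\bigcup_j[e^{-2\ell}\omega_j,e^{2\ell}\omega_j]$, so that $|\mathcal I|\le7d\ell$. We claim that
\begin{equation}\label{eq:gap}
X_0(t):=\Big(1-\sum_{T\in\mathcal I}\chi_T(t)\Big)A^t\quad\text{satisfies}\quad\sum_t\nA{X_0(t)}\le c\,\ell^3e^{-\ell}.
\end{equation}
Suppose first that $e^{-\ell}\omega_j\le t+1\le e^\ell\omega_j$ for some $j$. Telescoping over the scales in the $j$-th interval gives $\sum_{T\in\mathcal I}\chi_T(t)\ge\Theta(e^\ell)-\Theta(2e^{-\ell})\ge1-e^{-\ell}$. By~\eqref{eq:mass}, such times contribute at most $de^{-\ell}$.

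Group the remaining times by the index set $\{j:t+1>e^\ell\omega_j\}$. These sets are nested, so there are at most $d+1$ groups. Fix a group, let $t_0$ be its first time, and put $h:=\lfloor t_0/d\rfloor$. Call the roots in the index set fast and the others slow. For a fast root,
\[
h\ge(t_0+1)/d-1\ge(e^\ell/d-1)\omega_j\ge\ell\omega_j,
\]
so $|\lambda_j|^h\le e^{-h/\omega_j}\le e^{-\ell}$. For a slow root, all times in the group satisfy $t+1<e^{-\ell}\omega_j$. Hence $\lambda_j\neq0$, and the group has at most $e^{-\ell}\omega_j$ elements. Summing~\eqref{eq:specA} over the group with $\eta=e^{-\ell}$ gives $\sum\nA{A^t}\le22d^2e^{-\ell}$. This proves~\eqref{eq:gap}.

\emph{Step 3: A kernel for each scale.} Fix $T\in\mathcal I$ and put $\theta_0:=\pi/(4\ell T)$. We use a product kernel of Bochner--Fej\'er type and the usual pigeonhole bound for Bohr sets~\cite{TV}. Define
\begin{gather*}
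\Phi(\phi):=\frac1K\sum_{|j|\le(K-1)/2}\cos(j\phi)=\frac{\sin(K\phi/2)}{K\sin(\phi/2)},\qquad F(s):=\frac{1+(-1)^s}2\prod_{j=0}^k\Phi(s\theta_j)^{2\ell},\\
\mathcal N:=\{s\in2\mathbb Z:\ |s|\le4\ell T,\ |s\theta_j|_\circ\le\delta\text{ for }j=0,\dots,k\},\qquad Z:=\sum_{s\in\mathcal N}F(s),\qquad\kappa_T:=F/Z .
\end{gather*}
The restriction of $\kappa_T$ to $\mathcal N$ is a symmetric probability distribution. For $s\in\mathcal N$ we have $|s\theta_0|\le\pi$, so the condition for $j=0$ gives
\begin{equation}\label{eq:short}
|s|\le2\ell\delta T\le T/(16d).
\end{equation}

To bound $Z$, cut the circle into $7K\ell$ equal arcs. There are at least $2\ell T$ even integers $s$ in $[0,4\ell T]$. By~\eqref{eq:par}, at least $2\ell Te^{-\ell}$ of them have $(s\theta_0,\dots,s\theta_k)$ in the same product of arcs. Subtracting the smallest of these gives equally many $s\in\mathcal N$ with $|s\theta_j|_\circ\le1/(K\ell)$ for all $j$. Since $\Phi(\phi)\ge1-K^2|\phi|_\circ^2/8$, each of them has $F(s)\ge1-(k+1)/(4\ell)\ge1/2$. Hence $Z\ge\ell Te^{-\ell}$.

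Moreover, $|\Phi|\le1$, and $|\Phi(\phi)|\le\pi/(K\delta)<1/e$ when $|\phi|_\circ>\delta$. So $F(s)\le e^{-2\ell}$ for each of the at most $8\ell T$ integers $s\notin\mathcal N$ with $|s|\le4\ell T$. We conclude that
\begin{equation}\label{eq:leak}
0\le\kappa_T(s)\le\frac{e^\ell}{\ell T}\quad\forall\,s\in\mathbb Z,\qquad\sum_{|s|\le4\ell T,\ s\notin\mathcal N}\kappa_T(s)\le8e^{-\ell}.
\end{equation}
Finally, let $J_T:=\{\tau\in\mathbb N:T/8\le\tau+1\le2\ell T\}$, and define
\[
\beta_{T,\tau}(t):=\chi_T(t)\kappa_T(t-\tau)\quad(\tau\in J_T),\qquad X_T(t):=\chi_T(t)A^t-\sum_{\tau\in J_T}\beta_{T,\tau}(t)A^\tau .
\]

\emph{Step 4: The mass of $\beta_{T,\tau}$.} Split $\sum_t\beta_{T,\tau}(t)$ according to $s=t-\tau$. For $s\in\mathcal N$, we may include the terms with $t<0$, since $\chi$ vanishes there. Expand $\chi$ to second order at $(\tau+1)/T$. The linear term cancels by symmetry, so by~\eqref{eq:short} these terms sum to at most $\chi_T(\tau)+40\ell^4\delta^2$. The other terms with $|s|\le4\ell T$ sum to at most $8e^{-\ell}$, by~\eqref{eq:leak} and $\chi\le1$. If $|s|>4\ell T$, then $x>4\ell$, so $\beta_{T,\tau}(t)\le2e^{\ell-x}/T\le2e^{-\ell}e^{-x/2}/T$. By~\eqref{eq:sums}, these terms sum to at most $4e^{-\ell}$. Thus
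\begin{equation}\label{eq:betamass}
\|\beta_{T,\tau}\|_1\le\chi_T(\tau)+40\ell^4\vartheta .
\end{equation}

\emph{Step 5: The size of $X_T$.} We claim that
\begin{equation}\label{eq:XT}
\nA{X_T(t)}\le c\,\ell^{12}\vartheta\,e^{-x/2}/T\qquad\forall\,t\ge0 .
\end{equation}
By~\eqref{eq:mass}, $\nA{A^t}\le d/(xT)$, and $\nA{A^\tau}\le8d/T$ for $\tau\in J_T$. By~\eqref{eq:leak} and $|J_T|\le2\ell T$, the sum $\sum_{\tau\in J_T}\kappa_T(t-\tau)$ is at most $2$ if $x\le4\ell$, and at most $2e^\ell$ for every $x$. Together with~\eqref{eq:chi}, this gives
\[
T\nA{X_T(t)}\le\begin{cases}4x\,4^{-\ell}(d/x+16d)\le20d\,4^{-\ell},&x\le1/4,\\ 34d\ell e^{-x}\le34d\ell e^{-\ell/2}e^{-x/2},&\ell\le x\le4\ell,\\ 34d\ell e^{\ell-x}\le34d\ell e^{-\ell}e^{-x/2},&x>4\ell .\end{cases}
\]
This proves~\eqref{eq:XT} except for $1/4<x<\ell$. In that range, $t-s\in J_T$ for all $s\in\mathcal N$ by~\eqref{eq:short}. The indices $\tau\in J_T$ with $t-\tau\notin\mathcal N$ contribute at most $64de^{-\ell}/T$ to the norm of $\sum_\tau\kappa_T(t-\tau)A^\tau$. For the others, symmetry gives
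\begin{equation}\label{eq:second}
\sum_{s\in\mathcal N}\kappa_T(s)A^{t-s}-A^t=\sum_{s\in\mathcal N,\ s>0}\kappa_T(s)(I-A^s)^2A^{t-s}.
\end{equation}
Fix a positive $s\in\mathcal N$, if there is one. Then $T\ge16d$ by~\eqref{eq:short}, so $h:=\lfloor T/(16d)\rfloor\ge T/(32d)$. Call $\lambda_j$ fast if $|\lambda_j|^h\le e^{-\ell}$, and slow otherwise. A slow root satisfies $|s\arg\lambda_j|_\circ\le\delta$: for real roots because $s$ is even, and for the others by the definition of $\mathcal N$. Hence
\begin{equation}\label{eq:slow}
|1-\lambda_j^s|\le(1-|\lambda_j|^s)+\delta\le\ell s/h+\delta\le65d\ell^2\delta .
\end{equation}
The factor in~\eqref{eq:specB} with $\eta=e^{-\ell}$ is therefore at most $c\,\ell^5\sqrt\vartheta$. Since $t+1-s-2dh\ge T/16$, we can apply~\eqref{eq:specB} twice and then~\eqref{eq:mass}:
\[
\nA{(I-A^s)^2A^{t-s}}\le c\,\ell^{10}\vartheta\,\nA{A^{t-s-2dh}}\le c\,\ell^{11}\vartheta/T .
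\]
Inserting this into~\eqref{eq:second} and multiplying by $\chi(x)\le2\ell e^{-x}$ proves~\eqref{eq:XT}.

\emph{Step 6: The family and its accuracy.} Let $\mathcal G_T$ be the span of the sequences $e^{-jt/(4T)}$, $j=1,\dots,16\ell$. Let $\mathcal P_T$ be the span of the sequences $\cos(\phi t)$ and $\sin(\phi t)$ with
\[
\phi=m\pi+\sum_{j=0}^km_j\theta_j,\qquad m\in\{0,1\},\quad m_j\in\mathbb Z,\quad|m_j|\le\ell K .
\]
Define the mode spaces and the family
\begin{equation}\label{eq:family}
\U_T:=\mathcal G_T(\mathcal P_T+\E),\qquad\E_0:=\E+\sum_{T\in\mathcal I}\mathcal G_T\E,\qquad\UU:=\{\E_0^\sharp\}\cup\{\U_T:T\in\mathcal I\}.
\end{equation}
The sequence $t\mapsto F(t-\tau)$ is the square of an element of $\mathcal P_T$, because the parity factor equals its own square. By~\eqref{eq:chi}, $\beta_{T,\tau}$ is then a sum of squares of elements of $\U_T$.

Write $X_T=e^{-x/4}\cdot(e^{x/4}X_T)$. Since $e^{x/4}\chi(x)\in\mathcal G_T$, the first factor and all $d$ coordinates of the second lie in $\U_T$. By~\eqref{eq:sums} and~\eqref{eq:XT}, their $2$-norms are at most $\sqrt{2T}$ and $c\,\ell^{12}\vartheta\sqrt{2T}/T$, respectively. Hence $[X_T]\le c\,\ell^{13}\vartheta$. The coordinates of $X_0$ lie in $\E_0$, and $\dim\E_0\le d(1+16\ell|\mathcal I|)\le c\,\ell^4$. Lemma~\ref{lem:hankel} and~\eqref{eq:gap} give $[X_0]\le c\,\ell^8e^{-\ell}$.

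Now put $\zeta:=40\ell^4\vartheta|\mathcal I|$, $J:=\bigcup_{T\in\mathcal I}J_T$, and
\[
\beta_\tau:=(1+\zeta)^{-1}\sum_{T\in\mathcal I:\ \tau\in J_T}\beta_{T,\tau}.
\]
Then $\|\beta_\tau\|_1\le1$ by~\eqref{eq:sums} and~\eqref{eq:betamass}. The identity in~\eqref{eq:acc} holds with $X=X_0+\sum_{T\in\mathcal I}X_T+\zeta\sum_{\tau\in J}\beta_\tau A^\tau$. By~\eqref{eq:mass},
\[
[X]\le c\,\ell^8e^{-\ell}+c\,|\mathcal I|\ell^{13}\vartheta+\zeta d\le c\,\ell^{15}\vartheta\le c\big(81\eps/\ell+\ell^{15}e^{-\ell/2}\big),
\]
which is at most $\eps$ when $c_1$ is large. Thus $\UU$ is $\eps$-accurate, and Lemma~\ref{lem:acc} applies.

\emph{Step 7: The order.} Exponents and frequencies add under multiplication. Hence $\dim\mathcal G_T\mathcal G_T\le32\ell$, and both $\mathcal P_T$ and $\mathcal P_T\mathcal P_T$ have dimension at most $2(4\ell K+1)^{k+1}$. This gives $\dim\U_T\U_T\le64\ell(1+d+d^2)(4\ell K+1)^{k+1}$. Since $K\le2\ell^8\eps^{-1/2}$,
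\[
\nu\le c\,\ell^8+c\,\ell^5\big(10\ell^9\eps^{-1/2}\big)^{k+1}\le\ell^{15(k+1)}\eps^{-(k+1)/2}
\]
when $c_1$ is large. This proves~\eqref{eq:main}.
\end{proof}

When the oscillatory modes are well damped, they need not be counted.

\begin{corollary}\label{cor:damp}
Suppose that Assumption~\ref{ass:stable} holds and that every nonreal eigenvalue $\lambda$ of $A$ satisfies $|1-\lambda|\le\varkappa(1-|\lambda|)$, where $\varkappa\ge1$. Then, for each $\eps\in(0,1)$, there is an $\eps$-accurate family of order at most $\big(c_0n\log(2n\varkappa^2/\eps)\big)^{15}\varkappa\,\eps^{-1/2}$.
\end{corollary}
\begin{proof}
Run the construction with $k=0$ and with $\eps/\varkappa^2$ in place of $\eps$. The relation between the $\theta_j$ and the eigenvalues was used only in~\eqref{eq:slow}. A nonreal slow root now satisfies $|1-\lambda_j^s|\le s|1-\lambda_j|\le\varkappa\ell s/h$, so~\eqref{eq:slow} holds with an extra factor $\varkappa$. The final bound on $[X]$ is multiplied by at most $\varkappa^2$.
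\end{proof}

For a fixed system and very small $\eps$, a horizon is more economical than~\eqref{eq:family}. The parametrization~\eqref{eq:R} covers this case too, and asymptotically needs half of the horizon~\eqref{eq:oldbound}.

\begin{proposition}\label{prop:horizon}
For each $\eps\in(0,1)$, there is an $\eps$-accurate family of order at most $d\lceil\log(4d^4/\eps)/(1-\rho(A))\rceil+d(d+1)$. For fixed $A$ with $0<\rho(A)<1$, order $(1+o(1))\log(1/\eps)/\log(1/\rho(A))$ suffices as $\eps\to0$.
\end{proposition}
\begin{proof}
Take the single mode space $\{u:S^su\in\E^\sharp\}$, which has order at most $s+d(d+1)$. For $\tau<s$, let $\beta_\tau$ be the unit impulse at $\tau$. Then $X(t)=A^t$ for $t\ge s$, and $X(t)=0$ otherwise. Applying Lemma~\ref{lem:hankel} to $A^{\bullet+s}$ and delaying the factors by $s$ steps gives $[X]\le2d^2\sum_{t\ge s}\nA{A^t}$. If $s=dh$ and $\rho(A)^h\le1/d$, then~\eqref{eq:specA} with all roots fast bounds this by $4d^4\rho(A)^h$. This proves the first claim. The second follows from $\nA{A^t}^{1/t}\to\rho(A)$.
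\end{proof}

\subsection{Optimality of the exponent}
A \emph{template with $M$ variables} consists of a compact convex set $\Z_0\subset\R^M$, a matrix $\Pi$, and a nonempty, possibly infinite, family $\mathcal M$ of affine maps. None of these depends on $\W$. The template defines
\begin{equation}\label{eq:template}
\RR(\W):=\{\Pi z:\ z\in\Z_0,\ P(z)\in\W\ \ \forall\,P\in\mathcal M\}.
\end{equation}
On any bounded family of disturbance sets, both~\eqref{eq:oldset} and~\eqref{eq:R} have this form. For~\eqref{eq:R}, we have $M\le n_w\nu$, and the maps are $L\mapsto L(u^2)$ with $\|u\|_2=1$. The next bound holds even if invariance is not required.

\begin{theorem}\label{thm:lower}
Let $k\ge0$ and $n\ge\max\{2k,k+2\}$. There is $c_n>0$ such that, for every $\eps\in(0,1)$, some stable $A\in\R^{n\times n}$ with exactly $k$ distinct eigenvalue arguments in $(0,\pi)$ has the following property. With $B=I$, every template that satisfies~\eqref{eq:tight} for all disturbance sets with $\mathcal B_2\subseteq\W\subseteq2\mathcal B_2$ has
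\[
M+1\ge c_n\,\eps^{-(k+1)/2}.
\]
\end{theorem}
\begin{proof}
We use Helly's theorem to reduce the claim to a covering argument of the kind familiar from polytopal approximation~\cite{Bron}. Choose $\theta_1,\dots,\theta_k\in(0,\pi)$ such that $\theta_1,\dots,\theta_k,2\pi$ are rationally independent. Let $O_j$ be the planar rotation by $\theta_j$ for $j\le k$, and the scalar $1$ for $k<j\le n-k$. For $r\in(0,1)$, define
\[
A^\top:=\operatorname{diag}(r^2O_1,\,rO_2,\dots,rO_{n-k}),
\]
which has at least two blocks. For $(y,\phi)\in\Omega:=[0,1]\times(\R/2\pi\mathbb Z)^k$, let $v(y,\phi):=(y\,o_1,o_2,\dots,o_{n-k})$, where $o_j=(\cos\phi_j,\sin\phi_j)$ for $j\le k$ and $o_j=1$ otherwise. Put $u:=v/\|v\|_2$ and $p:=v(1,0)$, and let $v_t,u_t$ be the values of $v,u$ at $(r^t,t\theta)$. Then $1\le\|v\|_2\le\sqrt n$ and $(A^\top)^tp=r^tv_t$.

Consider the probability measure on $\Omega$ with mass $(1-r)r^t$ at $(r^t,t\theta)$. For $a\in\mathbb N$ and $m\in\mathbb Z^k$, it integrates $y^ae^{\mathrm i m^\top\phi}$ to $(1-r)/(1-r^{a+1}e^{\mathrm i m^\top\theta})$. As $r\to1$, this tends to $1/(a+1)$ if $m=0$, and to $0$ otherwise. By the Stone--Weierstrass theorem, the measure converges weakly to the uniform probability measure on $\Omega$. By the Arzel\`a--Ascoli theorem, we can fix $r$ such that
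\begin{equation}\label{eq:equi}
\int_\Omega\Psi(u)\le\sum_t(1-r)r^t\Psi(u_t)+\eps
\end{equation}
for all $4$-Lipschitz functions $\Psi$ from the unit sphere to $[0,4]$. This fixes $A$.

Take a template as in the statement, and let $h_0:=h_{\Xm(\mathcal B_2)}(p)=\sum_tr^t\|v_t\|_2$. By~\eqref{eq:tight}, $h_{\RR(\mathcal B_2)}(p)\le(1+2\eps)h_0$. The compact convex sets
\[
\{z\in\Z_0:\ p^\top\Pi z\ge(1+3\eps)h_0,\ a^\top P(z)\le1\},\qquad\|a\|_2=1,\ P\in\mathcal M,
\]
therefore have empty intersection. By Proposition~\ref{prop:facts}(d), so do $M+1$ of them, with unit vectors $a_0,\dots,a_M$. Hence $\W_1:=\{w\in2\mathcal B_2:a_j^\top w\le1\ \forall j\}$ satisfies
\begin{equation}\label{eq:W1}
\sum_tr^t\|v_t\|_2\,h_{\W_1}(u_t)=h_{\Xm(\W_1)}(p)\le h_{\RR(\W_1)}(p)\le(1+3\eps)h_0 .
\end{equation}
Let $\Psi(u):=\min_j\|u-a_j\|_2^2$. A unit vector $u$ has $a_j^\top u\le1-\Psi(u)/2$ for all $j$. So $(1+\Psi(u)/4)u\in\W_1$, and $h_{\W_1}(u)\ge1+\Psi(u)/4$. Now~\eqref{eq:W1} gives $\sum_t(1-r)r^t\Psi(u_t)\le12\sqrt n\,\eps$, and~\eqref{eq:equi} gives $\int_\Omega\Psi(u)\le13\sqrt n\,\eps$.

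On the half of $\Omega$ where $y\ge1/2$, every block of $u$ has norm at least $1/(2\sqrt n)$. There, $y$ is the ratio of the norms of the first two blocks, and $\phi_j$ is the direction of block $j$. Thus $(y,\phi)$ is a Lipschitz function of $u$, with a constant depending only on $n$. The points of this half with $\|u-a_j\|_2\le\varrho$ consequently have measure at most $C_n\varrho^{k+1}$, for a constant $C_n$. Choose $\varrho$ with $(M+1)C_n\varrho^{k+1}=1/4$. Then $\Psi(u)\ge\varrho^2$ on a set of measure at least $1/4$. Hence $\varrho^2\le52\sqrt n\,\eps$, which is the claim.
\end{proof}

In particular, fix $n\ge3$ and let $B=I$. In the worst case over all stable $A$, the least number of template variables is $\eps^{-(\lfloor n/2\rfloor+1)/2}$, up to constants and powers of $\log(2/\eps)$.

\section{Solving Problem~\eqref{eq:design}}\label{sec:LP}
In this section, we adopt the assumptions that~\cite{MBZ} makes on the output constraints.
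\begin{assumption}\label{ass:Y}
The set $\Y$ is bounded, $g>0$, and the vertices $y_1,\dots,y_{v_\Y}$ of $\Y$ are known.
\end{assumption}
Fix $\sigma\ge2$ with $\Delta\Y\subseteq\sigma\Y$; if $\Y=-\Y$, we can take $\sigma=2$. Let $\mathrm d_0:=\dY(\{0\})=\sum_ih_\Y(H_i^\top)$ be the cost of the trivial design $\W=\{0\}$. Choose a tolerance $\eta\in(0,1)$, put $\eps:=\eta/\sigma$, and let $\UU$ be any $\eps$-accurate family, of order $\nu$.

\subsection{Reduction to a short Minkowski sum}
\begin{lemma}\label{lem:quad}
There are weights $c_\tau\ge0$, $\tau\in J$, at most $(n+1)\nu$ of them nonzero, such that $\mathcal Q(\W):=\bigoplus_\tau c_\tau A^\tau B\W$ satisfies
\[
\mathcal Q(\W)\subseteq\RR_\UU(\W)\subseteq\mathcal Q(\W)\oplus\eps\,\Delta\Xm(\W)
\]
for every disturbance set $\W$.
\end{lemma}
\begin{proof}
To each $\tau\in J$, assign the pair formed by the sequence $\beta_\tau A^\tau$ and the functional $f\mapsto f(\tau)$ on $\F$. These pairs lie in a space of dimension at most $(d+1)\nu$. Proposition~\ref{prop:facts}(c) gives weights with the stated sparsity such that
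\[
\sum_\tau c_\tau\beta_\tau A^\tau=\sum_{\tau\in J}\beta_\tau A^\tau,\qquad\sum_\tau c_\tau f(\tau)=\sum_{\tau\in J}f(\tau)\quad\forall\,f\in\F .
\]
For $w_\tau\in\W$, the second identity and $0\in\W$ show that $L(f):=\sum_\tau c_\tau f(\tau)w_\tau$ lies in $\Z(\W)$. This proves the left inclusion. For any $L\in\Z(\W)$, the first identity and~\eqref{eq:acc} give $\langle A^\bullet,L\rangle=\sum_\tau c_\tau A^\tau BL(\beta_\tau)+\langle X,L\rangle$. The right inclusion follows from $L(\beta_\tau)\in\W$ and~\eqref{eq:res}.
\end{proof}

\subsection{The linear program}
Let $\Gamma_0:=D$, and let $\Gamma_1,\dots,\Gamma_s$ be the matrices $c_\tau CA^\tau B$ with $c_\tau>0$. Put
\[
\mathcal S(\W):=\bigoplus_{a=0}^s\Gamma_a\W,\qquad\mathcal O(\W):=C\RR_\UU(\W)\oplus D\W .
\]
An inclusion of $\mathcal S(\W)$ in a multiple of $\Y$ involves the support function of $\W$ only at the vectors $(G_i\Gamma_a)^\top$. Using these vectors as facet normals of $\W$ therefore loses nothing. This leads to the LP
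\begin{subequations}\label{eq:LP}
\begin{align}
\mathrm d_{\rm LP}:=\min_{\xi,\ q\ge0,\ w}\quad&\|\xi\|_1\\
\text{s.t.}\quad&\textstyle\sum_aq_{ia}\le(1-\eta)g_i&&\forall\,i,\\
&G_i\Gamma_aw_{jb}\le q_{ia}&&\forall\,i,a,j,b,\\
&\textstyle H\big(y_j-\sum_b\Gamma_bw_{jb}\big)\le\xi&&\forall\,j,
\end{align}
\end{subequations}
where $1\le i\le m_\Y$, $1\le j\le v_\Y$, $0\le a,b\le s$, and $w_{jb}\in\R^{n_w}$. It is feasible with $q=0$ and $w=0$, and it is bounded below. Given an optimizer, take any box $\mathcal K$ containing the origin and all $w_{jb}$, and define
\[
\W^\circ:=\{w\in\mathcal K:\ G_i\Gamma_aw\le q_{ia}\ \ \forall\,i,a\}.
\]

\begin{theorem}\label{thm:LP}
Suppose that Assumptions~\ref{ass:stable} and~\ref{ass:Y} hold. Then $s\le(n+1)\nu$, and $\W^\circ$ is a disturbance set with
\[
\Ym(\W^\circ)\subseteq\mathcal O(\W^\circ)\subseteq\Y,\qquad\dY(\Ym(\W^\circ))\le\mathrm d^*+4\eta\,\mathrm d_0 .
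\]
If $\UU$ is the family of Theorem~\ref{thm:main}, then the size of the LP~\eqref{eq:LP}, the number of facets of $\W^\circ$, and the size of the LMIs~\eqref{eq:LMI} for $\RR_\UU(\W^\circ)$ are bounded in terms of $n,n_w,m_\Y,v_\Y,n_B$ and $\sigma/\eta$ only.
\end{theorem}
\begin{proof}
The size bounds follow from Lemma~\ref{lem:quad}, Theorem~\ref{thm:main} and the form of~\eqref{eq:LP}. The set $\W^\circ$ contains the origin and all $w_{jb}$. The constraints thus give $\mathcal S(\W^\circ)\subseteq(1-\eta)\Y$ and, by convexity, $\dY(\mathcal S(\W^\circ))\le\mathrm d_{\rm LP}$.

Conversely, let $\W$ be a disturbance set with $\mathcal S(\W)\subseteq(1-\eta)\Y$ and $\Y\subseteq\mathcal S(\W)\oplus\mathbb B(\xi)$. Set $q_{ia}:=h_\W((G_i\Gamma_a)^\top)$, and choose $w_{jb}\in\W$ that represent the vertices $y_j$ in the second inclusion. This is a feasible point of~\eqref{eq:LP}. Hence
\begin{equation}\label{eq:relax}
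\mathcal S(\W)\subseteq(1-\eta)\Y\quad\Longrightarrow\quad\mathrm d_{\rm LP}\le\dY(\mathcal S(\W)).
\end{equation}

We use two more facts. By Lemmas~\ref{lem:acc} and~\ref{lem:quad}, every disturbance set satisfies
\begin{equation}\label{eq:sand}
\mathcal S\subseteq\mathcal O\subseteq\mathcal S\oplus\eps\Delta\Ym,\qquad\Ym\subseteq\mathcal O\subseteq\Ym\oplus\eps\Delta\Ym,
\end{equation}
where the argument $\W$ is omitted. Also, $\Y\subseteq\mathbb B(\xi_0)$ for some $\xi_0$ with $\|\xi_0\|_1=\mathrm d_0$, and $\mathbb B(\xi)\oplus r\mathbb B(\xi_0)\subseteq\mathbb B(\xi+r\xi_0)$ for $r\ge0$. Therefore
\begin{equation}\label{eq:lip}
\mathcal S_1\subseteq\mathcal S_2\oplus r\Y\quad\Longrightarrow\quad\dY(\mathcal S_2)\le\dY(\mathcal S_1)+r\,\mathrm d_0 .
\end{equation}

For safety, let $r\ge0$ be the least number with $\mathcal O(\W^\circ)\subseteq r\Y$. Then $\eps\Delta\Ym(\W^\circ)\subseteq r\eta\Y$. So~\eqref{eq:sand} gives $r\le1-\eta+r\eta$, that is, $r\le1$. In turn, \eqref{eq:sand} gives $\mathcal S(\W^\circ)\subseteq\Ym(\W^\circ)\oplus\eta\Y$. By~\eqref{eq:lip}, $\dY(\Ym(\W^\circ))\le\mathrm d_{\rm LP}+\eta\,\mathrm d_0$.

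For optimality, let $\W$ be feasible for Problem~\eqref{eq:design}. By~\eqref{eq:sand}, $\mathcal S(\W)\subseteq(1+\eta)\Y$, so~\eqref{eq:relax} applies to $\W':=\frac{1-\eta}{1+\eta}\W$. Moreover,
\[
\Ym(\W)\subseteq\mathcal S(\W)\oplus\eta\Y=\mathcal S(\W')\oplus\tfrac{2\eta}{1+\eta}\mathcal S(\W)\oplus\eta\Y\subseteq\mathcal S(\W')\oplus3\eta\Y .
\]
By~\eqref{eq:relax} and~\eqref{eq:lip}, $\mathrm d_{\rm LP}\le\dY(\Ym(\W))+3\eta\,\mathrm d_0$. Taking the infimum over $\W$ completes the proof.
\end{proof}

\begin{remark}
The weights $c_\tau$ depend only on $A$ and $\eps$, so they can be reused when $B$, $C$, $D$ or $H$ change. Computing them as in Lemma~\ref{lem:quad} requires a pass over $J$, and $|J|$ does grow as $\rho(A)\to1$. Theorem~\ref{thm:LP} does not bound the cost of this preprocessing. \hfill$\square$
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Fast sampling: comparison with~\cite{MBZ}}
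Let $A=e^{T_{\rm s}A_{\rm c}}$, where $A_{\rm c}$ is Hurwitz and $T_{\rm s}>0$ is the sampling period. Let $a$ be the least value of $|\operatorname{Re}z|$, and $\varkappa$ the largest value of $|z|/|\operatorname{Re}z|$, over the eigenvalues $z$ of $A_{\rm c}$. By~\eqref{eq:oldbound}, the parameters of~\cite{MBZ} for relative error $\eps$ have $s\ge2\log(1/\eps)/(aT_{\rm s})$, which diverges as $T_{\rm s}\to0$. On the other hand,
\[
|1-e^{T_{\rm s}z}|\le\int_0^{T_{\rm s}}|z|e^{t\operatorname{Re}z}\,\mathrm dt\le\varkappa\big(1-|e^{T_{\rm s}z}|\big).
\]
Corollary~\ref{cor:damp} therefore gives an $\eps$-tight parametrization of order at most $(c_0n\log(2n\varkappa^2/\eps))^{15}\varkappa\,\eps^{-1/2}$ for every sampling period.

\subsection{Linear inequalities do not suffice}
A standard planar example explains the use of LMIs. For an integer $m\ge5$, let $A$ be $\rho$ times the rotation by $2\pi/m$, where $\rho^m=\cos(\pi/m)$, and let $B\W\ne\{0\}$. An RPI polygon $\mathcal X$ satisfies $A\mathcal X\subseteq\mathcal X$ and contains the origin. Let $r>0$ be the largest Euclidean norm of its points. Following the orbit of a farthest point, we see that $\mathcal X$ contains a regular $m$-gon of circumradius $r\rho^m$. Hence it contains the disc of radius $r\cos^2(\pi/m)\ge r\cos(2\pi/m)$. Each edge then subtends an angle of at most $4\pi/m$ at the origin, so $\mathcal X$ has at least $m/2$ edges. A projection of a polyhedron with $j$ inequalities has at most $2^j$ faces. Thus, already for $n=2$, no bounded number of linear inequalities describes bounded RPI sets for all stable systems, even with auxiliary variables and with no requirement on accuracy.

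\section{Conclusions}
For stable linear systems, we constructed implicit RPI sets that have a prescribed relative error for all compact convex disturbance sets containing the origin, and whose size is bounded independently of the spectral radius. For $n\ge k+2$, the exponent $(k+1)/2$ of $1/\eps$ is optimal among templates of the form~\eqref{eq:template}. Under Assumption~\ref{ass:Y}, the same construction reduces the design of safe disturbance sets to one LP with a global error bound. Two questions remain open: (a) the true dependence of the order on $n$ and $\log(1/\eps)$, and (b) whether the weights in Lemma~\ref{lem:quad} can be computed without a pass over the full horizon.

\end{document}
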